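\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eopt}{\mathbb{E}_{\textnormal{opt}}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title{The Dual of a Code With Optimal Coverage Depth \\ Need Not Be Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
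A linear code is optimal for the DNA coverage depth problem if it minimizes the expected number of random reads needed to recover all the data. MDS codes are optimal, and so are simplex codes and their duals, the Hamming codes. This paper asks whether the dual of an optimal code is always optimal, and shows that the answer is negative over every finite field. For fixed $q$ and $k\to\infty$, all but a vanishing fraction of the residue classes modulo $(q^k-1)/(q-1)$ contain lengths $n$ for which no optimal $[n,k]_q$ code has an optimal dual. The proof works at lengths of order $kq^k$. In that range and for large $k$, we show that the classes of the MacDonald codes of fixed codimension are true exceptions. In the binary case we also give explicit lengths at which duality fails, for all sufficiently large $k$.
\end{abstract}

\section{Introduction}
A DNA storage system keeps its data in an unordered pool of short molecules, called \emph{strands}. The sequencer cannot choose which strand it sees next, so each \emph{read} returns a random one, and the same strand may come up many times. The cost of retrieval grows with the number of reads, and coding across the strands is a way of lowering it.

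Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{cover} formalized this as the \emph{coverage depth problem}. When $k$ information strands are encoded into $n$ strands by a linear code, one asks for the expected number of reads after which all the information is determined. They proved that MDS codes minimize this expectation. Bertuzzo, Ravagnani, and Yaakobi~\cite{small,extended} turned to fields that are too small for MDS codes to exist. They computed the expectation for simplex codes and conjectured that these are optimal. They also expressed the expectation of a code through the structure of its dual, and used this to treat Hamming codes. The conjecture was proved by Gross et al.~\cite{gross} and, independently, by Kong et al.~\cite{kong}. The paper~\cite{gross} also shows that Hamming codes and first-order Reed--Muller codes are optimal.

These results suggest a pattern. The dual of an MDS code is MDS, and the dual of a simplex code is a Hamming code. Moreover, a code and its dual always have the same number of minimal information sets. It is therefore natural to ask whether optimality passes from a code to its dual. A positive answer would reduce the search for optimal high-rate codes to the low-rate case. To our knowledge, the question has not been considered before.

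We show that the answer is negative over every finite field and in every sufficiently large dimension. Write $v=(q^k-1)/(q-1)$ and $n=\lambda v-b$, with $0\le b<v$. Suppose that $q$ is fixed, that $k$ is large, and that $b/v$ stays away from $0$ and from the powers of $1/q$. Then, for a positive proportion of the values of $\lambda$ up to a constant multiple of $k$, the dual of \emph{every} optimal $[n,k]_q$ code needs $\Omega(k)$ more reads than the best $[n,n-k]_q$ code. The proof does not identify the optimal codes. It shows that, at these lengths, the performance of the dual is an integral of the performance of the code over a range of lengths. If optimality were preserved, one arrangement of columns would be asymptotically best over the whole range, and this forces the arrangement to come from a subspace.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:expansion} gives exact expansions for the expectations of a code and of its dual, and Section~\ref{sec:asymptotic} computes their limits. The main theorem is proved in Section~\ref{sec:failure}. Section~\ref{sec:macdonald} shows that the excluded values of $b/v$ must indeed be excluded. Section~\ref{sec:binary} gives explicit lengths at which duality fails for binary codes of large dimension.

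\section{Problem Statement}\label{sec:problem}
Throughout, $q$ is a prime power, $2\le k<n$, and $H_n$ is the $n$-th harmonic number. All codes are linear. Let $\mC$ be an $[n,k]_q$ code with generator matrix $G$, and draw columns of $G$ independently and uniformly. We write $\E[\mC]$ for the expected number of draws until the drawn columns span $\F_q^k$; this does not depend on the choice of $G$~\cite[Proposition~1]{small}. The minimum of $\E[\mC]$ over all $[n,k]_q$ codes is $\Eopt[n,k]_q$, and a code that attains it is \textbf{optimal}.

\begin{theorem}[see~\cite{cover,gross,kong}]
MDS codes, simplex codes, and Hamming codes are optimal.
\end{theorem}

The class of codes in this theorem is closed under duality, which leads to the problem studied here.

\begin{problem}[\textbf{Duality of Optimal Codes}]\label{prob}
If $\mC$ is an optimal $[n,k]_q$ code, is $\mC^\perp$ an optimal $[n,n-k]_q$ code? If not, is there at least one optimal $[n,k]_q$ code with an optimal dual?
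\end{problem}

Both expectations can be read off the same matrix.

\begin{proposition}[see~{\cite[Proposition~2 and Lemma~1]{small}}]\label{prop:dual}
Let $I_\ell$ be the number of $\ell$-subsets of $\{1,\dots,n\}$ that index linearly independent columns of $G$. Then
\[
\E[\mC^\perp]=nH_n-\sum_{\ell=1}^k \frac{I_\ell}{\binom{n-1}{\ell-1}}.
\]
\end{proposition}

Replacing a zero column of $G$ by a non-zero one strictly decreases $\E[\mC]$. It also strictly decreases $\E[\mC^\perp]$, because $I_1$ grows and no $I_\ell$ drops. We therefore assume from now on that $G$ has no zero column. A \emph{point} is a one-dimensional subspace of $\F_q^k$, and its \emph{multiplicity} is the number of columns of $G$ that it contains.

\begin{example}
Let $k=2$, and let $m_0,\dots,m_q$ be the multiplicities. Conditioning on the first draw gives $\E[\mC]=1+\sum_i m_i/(n-m_i)$, while $I_2=(n^2-\sum_i m_i^2)/2$. By strict convexity, each of $\mC$ and $\mC^\perp$ is optimal exactly when the $m_i$ differ by at most one. So Problem~\ref{prob} has a positive answer in dimension two.
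\end{example}

\section{Performance Near the Simplex Code}\label{sec:expansion}
A repeated simplex code has equal multiplicities. In this section we expand $\E[\mC]$ and $\E[\mC^\perp]$ in the deviation of the multiplicities from their mean.

\begin{notation}
Let $V=\F_q^k$, $N=q^k$, $v_j=(q^j-1)/(q-1)$, and
\[
v=v_k,\qquad \mu=\frac nv,\qquad \theta=\frac{(q-1)k}{\mu}=\frac{k(N-1)}{n}.
\]
A function $f:V\to\mathbb R$ is \emph{invariant} if it is constant on the non-zero vectors of each point. We write $\E_x$ for a uniform average, and set $\|f\|^2=\E_x f(x)^2$ and $\|f\|_1=\E_x|f(x)|$. Fix a non-trivial additive character $\chi$ of $\F_q$, and let
\[
\hat f(y)=\E_x f(x)\chi(x\cdot y),\qquad M_s(f)=\sum_{y\in V}\hat f(y)^s.
\]
For invariant $f$, the transform $\hat f$ is real and invariant. We will use $|\hat f(y)|\le\|f\|_1\le\|f\|$, Parseval's identity $M_2(f)=\|f\|^2$, and
\begin{equation}\label{eq:poisson}
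\sum_{y\in Z}\hat f(y)=\E_{x\in Z^\perp}f(x)\quad\text{for every subspace } Z\le V.
\end{equation}
\end{notation}

\begin{definition}
Let $\mL$ be the space of invariant functions $g$ with $g(0)=0$ and $\E_xg(x)=0$. The \textbf{profile} of $\mC$, with respect to $G$, is the function $g\in\mL$ such that $\mu+g(x)$ is the multiplicity of $\langle x\rangle$ for all $x\ne0$.
\end{definition}

For any $g\in\mL$ with $g\ge-\mu$, let $X_1,X_2,\dots$ be independent vectors with $\Pr[X_i=x]=(1+g(x)/\mu)/N$. Define
\begin{align*}
E(g)&=\Big(1-\frac1N\Big)\sum_{t\ge0}\Pr[X_1,\dots,X_t\text{ do not span }V],\\
E^\perp(g)&=nH_n-\sum_{\ell=1}^k w_\ell\Pr[X_1,\dots,X_\ell\text{ are linearly independent}],
\qquad w_\ell=\frac{n^\ell(1-1/N)^{-\ell}}{\ell!\binom{n-1}{\ell-1}}.
\end{align*}
If $g$ is the profile of $\mC$, then $X_i$ is zero with probability $1/N$, and is otherwise a non-zero multiple of a uniformly random column. Wald's identity and Proposition~\ref{prop:dual} then give $E(g)=\E[\mC]$ and $E^\perp(g)=\E[\mC^\perp]$. We work with the normalizations
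\[
F(g)=\frac{(q-1)N^2}{N-1}\big(E(g)-E(0)\big),\qquad
F^\perp(g)=\frac{(q-1)N}{n}\big(E^\perp(g)-E^\perp(0)\big).
\]

The first lemma will let us discard codes that are far from a repeated simplex code. Its method, log-concavity combined with averaging over the general linear group, is the one used for Hamming codes in~\cite{gross}.

\begin{lemma}\label{lem:ray}
Let $g\in\mL$ with $g\ge-\mu$. Then $F(\tau g)$ and $F^\perp(\tau g)$ are non-decreasing in $\tau\in[0,1]$.
\end{lemma}
\begin{proof}
We use three facts about M-convex subsets of $\mathbb N^V$, that is, sets of bases of discrete polymatroids. The indicator vectors of the bases of a matroid form such a set, and so do all the vectors with a given sum. A Minkowski sum of M-convex sets is M-convex~\cite[Theorem~4.23]{murota}. Finally, if $J$ is M-convex, then $\sum_{\beta\in J}p^\beta/\beta!$ is log-concave for $p\ge0$~\cite[Theorems~2.30 and~3.10]{BH}.

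Put $p_x=\Pr[X_1=x]$. For $t\ge k$, the probability that $X_1,\dots,X_t$ span $V$ is $t!\sum_{\beta\in J}p^\beta/\beta!$. Here $J$ is the Minkowski sum of the set of indicator vectors of bases of $V$ and the set of vectors with sum $t-k$. The probability that $X_1,\dots,X_\ell$ are linearly independent has the same form, with $J$ given by the independent $\ell$-subsets of $V$.

Each of these probabilities is thus a log-concave function of $g$, and it is invariant under $\mathrm{GL}(V)$. The average of $g$ over $\mathrm{GL}(V)$ is $0$, so each is largest at $g=0$. By log-concavity, each is non-increasing along $\tau\mapsto\tau g$.
\end{proof}

\begin{notation}
The \emph{nullity} of $x=(x_1,\dots,x_s)\in V^s$ is $\nu(x)=s-\dim\langle x_1,\dots,x_s\rangle$. Let
\[
R_{s,\nu}(g)=\E_{x\in V^s}\big[g(x_1)\cdots g(x_s)\,\one\{\nu(x)=\nu\}\big].
\]
Put $u_i=(1-q^{-i})^{-1}$. For $s\ge1$, let $h_s(\kappa)$ be the complete homogeneous symmetric polynomial of degree $s$ in $u_1,\dots,u_\kappa$, with $h_s(\kappa)=0$ for $\kappa\le0$.
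\end{notation}

\begin{proposition}\label{prop:expansion}
Let $g\in\mL$ with $g\ge-\mu$ and $\|g\|<\mu/2$. Both $F(g)$ and $F^\perp(g)$ have the form
\begin{equation}\label{eq:expansion}
(q-1)N\sum_{s\ge2}\mu^{-s}\sum_{\nu=1}^{s-1}c_{s,\nu}R_{s,\nu}(g),
\end{equation}
where the coefficients are, respectively,
\[
c_{s,\nu}=h_{s+1}(k-s+\nu)-h_{s+1}(k-s)
\qquad\text{and}\qquad
c_{s,\nu}=\sum_{\ell=s}^k\frac{w_\ell}{n}\binom{\ell}{s}\prod_{i=s}^{\ell-1}(1-q^{i-k}).
\]
\end{proposition}
\begin{proof}
Let $T_\kappa$ be the number of uniform vectors needed to span $\F_q^\kappa$. It is a sum of independent geometric variables with means $u_1,\dots,u_\kappa$. Hence the expectation of $(1-z)^{-T_\kappa}$ is $\prod_{i\le\kappa}(1-u_iz)^{-1}$ for small $z$. Comparing the coefficients of $z^{s+1}$ gives
\[
\sum_{t\ge s}\binom ts\Pr[T_\kappa>t-s]=\E\binom{T_\kappa+s}{s+1}=h_{s+1}(\kappa).
\]
Expand the density $\prod_{i\le t}(1+g(x_i)/\mu)$ of $(X_1,\dots,X_t)$ and sum over $t$. We obtain
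\[
E(g)=\Big(1-\frac1N\Big)\sum_{s\ge0}\mu^{-s}\sum_{\nu\ge0}h_{s+1}(k-s+\nu)R_{s,\nu}(g).
\]
The rearrangement is justified by absolute convergence, since $u_i\le2$ and $\|g\|_1<\mu/2$. For $s\ge1$ we have $\sum_{\nu\ge0}R_{s,\nu}(g)=0$ and $R_{s,s}(g)=0$, because $g$ has mean zero and $g(0)=0$. Eliminating $R_{s,0}(g)$ gives the first formula.

In the same way, the probability that $X_1,\dots,X_\ell$ are linearly independent is
\[
\sum_{s=0}^{\ell}\binom\ell s\mu^{-s}R_{s,0}(g)\prod_{i=s}^{\ell-1}(1-q^{i-k}),
\]
and eliminating $R_{s,0}(g)$ gives the second formula.
\end{proof}

\begin{example}
Take $q=k=2$ and multiplicities $2,1,1$. Then $E(0)=5/2$, and only the terms with $\nu=s-1$ contribute to $F$. The expansion reads
\[
\E[\mC]=\frac52+\frac32\sum_{s\ge2}\big(4^{-s}+2(-8)^{-s}\big)=\frac83,
\]
in agreement with the previous example.
\end{example}

\section{Asymptotic Estimates and Comparisons}\label{sec:asymptotic}
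From now on $q$ is fixed and $k\to\infty$. We first show that tuples of nullity at least two are negligible in~\eqref{eq:expansion}, and then estimate the coefficients.

\begin{lemma}\label{lem:tuples}
For every $K\ge1$ there is $B=B(q,K)$ such that the following hold for all $s\ge2$ and all $g\in\mL$ with $\|g\|\le K$.
\begin{enumerate}
\item $\sum_{\nu\ge1}(q^\nu-1)R_{s,\nu}(g)=(q-1)^sM_s(g)/N$.
\item $\sum_{\nu\ge1}|R_{s,\nu}(g)|\le B^sN^{-1}$ and $\sum_{\nu\ge2}|R_{s,\nu}(g)|\le B^sN^{-3/2}$.
\item If $g'\in\mL$, $|g'|\le1$, and $e=g-g'$ is integer-valued, then the bounds in 2), multiplied by $\|e\|^2$, hold for the differences $R_{s,\nu}(g)-R_{s,\nu}(g')$.
\end{enumerate}
\end{lemma}
\begin{proof}
A tuple $x$ satisfies exactly $q^{\nu(x)}-1$ relations $\sum_i\xi_ix_i=0$ with $\xi\in\F_q^s\setminus\{0\}$. For invariant functions $f_1,\dots,f_s$,
\begin{equation}\label{eq:relation}
\E_x\Big[\prod_if_i(x_i)\,\one\Big\{\sum_i\xi_ix_i=0\Big\}\Big]=\frac1N\sum_y\prod_i\hat f_i(\xi_iy).
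\end{equation}
When all the $f_i$ equal $g$, this is $M_s(g)/N$ if $\xi$ has full support, and zero otherwise. This proves 1).

Now let the $f_i$ be non-negative with $f_i(0)=0$. The left side of~\eqref{eq:relation} vanishes if $\xi$ has weight one. If $\xi$ has larger weight, Cauchy--Schwarz on two of the factors bounds the right side by $N^{-1}\prod_i\|f_i\|$. So the tuples with $\nu\ge1$ contribute at most $q^sN^{-1}\prod_i\|f_i\|$ to $\E_x\prod_if_i(x_i)$.

If $\nu(x)\ge2$, then some $x_i$ lies in the span of the other entries, and those entries are still dependent. With them fixed, the average of $f_i(x_i)$ times the indicator of their span is at most $(q^s/N)^{1/2}\|f_i\|$. So the tuples with $\nu\ge2$ contribute at most $sq^{2s}N^{-3/2}\prod_i\|f_i\|$. Taking $f_i=|g|$ proves 2).

For 3), expand $\prod_i(g'+e)(x_i)-\prod_ig'(x_i)$ into $2^s-1$ products. The bounds just proved cover the products with at least two factors $e$, since $\|e\|\le K+1$. In the other products we may assume that the only such factor is $e(x_1)$, and that $x_1\ne0$. Given its predecessors, $x_i$ lies in their span with probability at most $q^{i-1}/N$. For $r=1,2$, the tuples with $\nu\ge r$ therefore contribute at most $(q^s/N)^r\|e\|_1$. Finally, $\|e\|_1\le\|e\|^2$ because $e$ is integer-valued.
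\end{proof}

\begin{lemma}\label{lem:coefficients}
For either family of coefficients in Proposition~\ref{prop:expansion}, let $a_s=c_{s,1}/k^s$ and $\bar a_s=\max_\nu c_{s,\nu}/k^s$. The following hold uniformly in $n\ge v$.
\begin{enumerate}
\item For fixed $s$, we have $a_s\to1/s!$ in the case of $F$, and $a_s\to1/(s\cdot s!)$ in the case of $F^\perp$.
\item For fixed $Q>0$, we have $\sum_s\bar a_sQ^s=O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $F$, use the identity $h_{s+1}(\kappa)-h_{s+1}(\kappa-1)=u_\kappa h_s(\kappa)$, valid for $\kappa\ge1$. We have $h_1(\kappa)=\kappa+O(1)$ and, for fixed $s$, $s!\,h_s(\kappa)=h_1(\kappa)^s+O(\kappa^{s-1})$. This gives 1). The same identity gives $0\le c_{s,\nu}\le s2^{s+1}\binom{k+s-1}{s}$. Then 2) follows, because $\sum_{s\ge0}\binom{k+s-1}{s}(z/k)^s=(1-z/k)^{-k}$ is bounded for fixed $z$ and large $k$.

For $F^\perp$, we have $w_\ell/n=(1+O(k^2/v))/\ell$, and the product in $c_{s,\nu}$ lies between $1-q^{\ell-k}$ and $1$. Both claims now follow from $\sum_{\ell=s}^k\frac1\ell\binom\ell s=\frac1s\binom ks$.
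\end{proof}

The extra factor $1/s$ on the dual side is what separates the two optimization problems.

\begin{notation}
Let
\[
\phi(z)=\sum_{s\ge2}\frac{z^s}{s!}=\exp(z)-1-z,\qquad
\psi(z)=\sum_{s\ge2}\frac{z^s}{s\cdot s!}=\int_0^1\phi(\tau z)\frac{d\tau}{\tau}.
\]
For an invariant function $g$ and $t\ge0$, let $\Phi_t(g)=\sum_{y\ne0}\phi(t\hat g(y))$ and $\Psi_t(g)=\sum_{y\ne0}\psi(t\hat g(y))$. Then
\begin{equation}\label{eq:integral}
\Psi_t(g)=\int_0^t\Phi_\tau(g)\frac{d\tau}{\tau}.
\end{equation}
\end{notation}

\begin{remark}\label{rem:basic}
Let $(\omega,\Omega)$ stand for $(\phi,\Phi)$ or $(\psi,\Psi)$. We have $\omega(0)=\omega'(0)=0$, $\omega''>0$, and $\omega'''>0$. Hence $\omega(z)\ge c_0\min(z^2,|z|)$ for an absolute constant $c_0>0$. Moreover, $\omega(z)/z^2=\int_0^1(1-\tau)\omega''(\tau z)\,d\tau$ has positive derivative. By Parseval's identity,
\begin{equation}\label{eq:coercive}
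c_0\min\big(t^2\|g\|^2,\,t\|g\|\big)\le\Omega_t(g)\le\phi(t\|g\|)\qquad\text{for } g\in\mL.
\end{equation}
On bounded intervals, $\omega'(z)=\omega''(0)z+O(z^2)$. When $t$ and $\|g\|$ are bounded, Parseval's identity therefore also gives the following, with constants independent of $k$.
\begin{enumerate}
\item $\Omega_t(g)$ is Lipschitz in $t$, and in $g$ for the norm $\|\cdot\|$.
\item On $\mL$, the remainder $\Omega_t(g)-\frac12\omega''(0)t^2\|g\|^2$ is $O(t^3)$, and is Lipschitz in $g$ for the norm $\|\cdot\|_1$.
\end{enumerate}
\end{remark}

\begin{proposition}\label{prop:limit}
Fix $K\ge1$. Uniformly over the lengths with $\theta\le K$ and over $g\in\mL$ with $g\ge-\mu$ and $\|g\|\le K$,
\begin{equation}\label{eq:limit}
F(g)=\Phi_\theta(g)+o(\theta^2).
\end{equation}
If moreover $g'\in\mL$, $|g'|\le1$, and $e=g-g'$ is integer-valued, then
\begin{align}
F(g)-F(g')&=\Phi_\theta(g)-\Phi_\theta(g')+o(\|e\|^2),\label{eq:difference}\\
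F(g)-F(g')&=a_2\theta^2\big(\|g\|^2-\|g'\|^2\big)+O(\theta^3\|e\|^2).\label{eq:quadratic}
\end{align}
The same statements hold for $F^\perp$ and $\Psi_\theta$.
\end{proposition}
\begin{proof}
The assumption $\theta\le K$ forces $\mu\to\infty$, so Proposition~\ref{prop:expansion} and Lemma~\ref{lem:coefficients} apply. By part 1) of Lemma~\ref{lem:tuples}, the expression~\eqref{eq:expansion} equals
\begin{equation}\label{eq:normal}
\sum_{s\ge2}\theta^s\big(a_sM_s(g)+r_s(g)\big),\qquad
r_s(g)=\frac{N}{(q-1)^{s-1}k^s}\sum_{\nu=2}^{s-1}(c_{s,\nu}-v_\nu c_{s,1})R_{s,\nu}(g).
\end{equation}
Lemma~\ref{lem:tuples} also gives
\begin{equation}\label{eq:terms}
|M_s(g)|\le(qB)^s,\qquad |r_s(g)|\le\bar a_s(qB)^sN^{-1/2}.
\end{equation}
The same bounds, multiplied by $\|e\|^2$, hold for $M_s(g)-M_s(g')$ and $r_s(g)-r_s(g')$.

Replacing each $a_s$ in~\eqref{eq:normal} by its limit, and each $r_s$ by zero, produces $\Phi_\theta(g)$ or $\Psi_\theta(g)$. By part 2) of Lemma~\ref{lem:coefficients}, $\bar a_s(qBK)^s=O(2^{-s})$ uniformly in $s$. Dominated convergence now gives~\eqref{eq:limit} and~\eqref{eq:difference}. Separating the term $s=2$, for which $r_2=0$, gives~\eqref{eq:quadratic}.
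\end{proof}

Lengths in the same residue class modulo $v$ have essentially the same profiles available to them.

\begin{notation}
Write $n=\lambda v-b$ with integers $\lambda$ and $0\le b<v$. For $g\in\mL$, define the \emph{deficit} $f$ by $f(0)=0$ and $f(x)=b/v-g(x)$ for $x\ne0$. Its values on the $v$ points add up to $b$, and $\mu+g=\lambda-f$ away from $0$. Let $\mG_b$ be the set of all $g\in\mL$ with integer-valued deficit. We call $g$ \emph{balanced} if $f$ takes only the values $0$ and $1$. Finally, let
\[
P_{k,b}(t)=\min_{g\in\mG_b}\Phi_t(g),\qquad D_{k,b}(t)=\min_{g\in\mG_b}\Psi_t(g).
\]
\end{notation}

The set $\mG_b$ does not depend on $\lambda$, and it contains the profile of every $[n,k]_q$ code. Conversely, every $g\in\mG_b$ with $f\le\lambda$ and $\|g\|<\mu/2$ is such a profile; the bound on the norm prevents the columns from lying in a hyperplane. Since $g+f$ is constant away from $0$, Remark~\ref{rem:basic} gives $\Omega_t(g)=\Omega_t(-f)+o(1)$ when $t$ and $\|g\|$ are bounded.

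\begin{lemma}\label{lem:optimal}
For every $\Theta\ge1$ there is $K$ such that, for $0<t\le\Theta$, the minima defining $P_{k,b}(t)$ and $D_{k,b}(t)$ are attained at functions of norm at most $K$. Moreover, the following hold for large $k$, uniformly over the lengths with $\theta\le\Theta$, where $g$ is the profile of $\mC$.
\begin{enumerate}
\item If $\mC$ is optimal, then $\|g\|\le K$ and $F(g)=P_{k,b}(\theta)+o(1)$.
\item If $\mC^\perp$ is optimal, then $\|g\|\le K$ and $F^\perp(g)=D_{k,b}(\theta)+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $K\ge\Theta$ with $c_0\min(K^2,K/\Theta)\ge\phi(\Theta)/\Theta^2+1$, and let $g_0\in\mG_b$ be balanced. By~\eqref{eq:coercive}, every $g\in\mL$ with $\|g\|\ge K$ satisfies $\Omega_t(g)\ge\Omega_t(g_0)+t^2$ for $t\le\Theta$. This proves the first claim. We now prove 1); the proof of 2) is identical.

If $\|g\|>K$, then Lemma~\ref{lem:ray} and~\eqref{eq:limit} give $F(g)\ge F(Kg/\|g\|)>F(g_0)$, contradicting optimality. Hence $\|g\|\le K$, and $F(g)\ge P_{k,b}(\theta)-o(1)$ by~\eqref{eq:limit}.

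For the opposite inequality, let $g_1\in\mG_b$ minimize $\Phi_\theta$. As long as some point has deficit above $\lambda$, move one unit of deficit from it to a point with deficit at most $0$. Such a point exists because $b<v$. Each move decreases the norm. The number of moves is at most the sum of the squared deficits divided by $\lambda$, which is $O(v/k)$. We reach a profile $g_2$ with $\|g_2\|\le\|g_1\|$ and $\|g_2-g_1\|_1=O(1/k)$. By part 2) of Remark~\ref{rem:basic}, $\Phi_\theta(g_2)\le\Phi_\theta(g_1)+o(1)$. Therefore $F(g)\le F(g_2)\le P_{k,b}(\theta)+o(1)$.
\end{proof}

\section{Failure of Duality}\label{sec:failure}
We need one more lemma. It is a form of the classical fact that a set which is almost closed under addition is close to a subgroup; see~\cite{fournier}. We include the short proof.

\begin{lemma}\label{lem:rigidity}
Let $f_i$ be integer-valued invariant functions on $\F_q^{k_i}$ such that $\E_xf_i(x)$ and $\|f_i\|^2$ both tend to $\eps>0$.
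\begin{enumerate}
\item We have $\|f_i-\one\{f_i=1\}\|\to0$.
\item If $\liminf M_3(f_i)\ge\eps^2$, then $\eps=q^{-j}$ for an integer $j\ge0$, and $\|f_i-\one_{W_i}\|\to0$ for suitable subspaces $W_i$ of codimension $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1) follows from the inequality $(z-\one\{z=1\})^2\le2z(z-1)$ for integers $z$. Since $M_3$ is Lipschitz on sets of bounded norm, in part 2) we may assume that $f_i$ takes values in $\{0,1\}$. Let $\eps_i$ be its mean. Then
\[
\sum_y\hat f_i(y)^2\big(\eps_i-\hat f_i(y)\big)=\eps_i^2-M_3(f_i)
\]
is a sum of non-negative terms, so it tends to zero. Let $Z_i=\{y:\hat f_i(y)\ge\eps_i/2\}$, a set of size at most $4/\eps_i$. It follows that
\[
\sum_{y\notin Z_i}\hat f_i(y)^2\to0,\qquad \max_{y\in Z_i}\big(\eps_i-\hat f_i(y)\big)\to0.
\]
We have $\eps_i-\hat f_i(y)=\frac12\E_xf_i(x)|1-\chi(x\cdot y)|^2$, and the square root of this quantity is subadditive in $y$. Hence $Z_i$ is closed under addition for large $i$. It is also closed under scalars, so it is a subspace. Parseval's identity gives $|Z_i|\eps^2\to\eps$. Thus $\eps=1/|Z_i|$ for large $i$, and $W_i=Z_i^\perp$ has the required property.
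\end{proof}

The following is the main result of this paper.

\begin{theorem}\label{thm:main}
Fix a prime power $q$ and $\eta>0$. There are $\delta>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $0\le b<v$, and suppose that $b/v$ has distance at least $\eta$ from the set $\{0\}\cup\{q^{-j}:j\ge0\}$. Then there are at least $\delta k$ integers $\lambda\in[\delta k,k/\delta]$ such that, for $n=\lambda v-b$, every optimal $[n,k]_q$ code $\mC$ satisfies
\[
\E[\mC^\perp]\ge\Eopt[n,n-k]_q+\delta k.
\]
\end{theorem}
\begin{proof}
Suppose not. Then for every $i\ge1$ the statement with $\delta=1/i$ fails for some $k_i\ge i$ and some $b_i$. Passing to a subsequence, we may assume that $b_i/v_{k_i}\to\eps$, where $\eps\in(0,1)$ is not a power of $q$.

By Lemma~\ref{lem:optimal} and Remark~\ref{rem:basic}, the functions $P_i=P_{k_i,b_i}$ and $D_i=D_{k_i,b_i}$ are uniformly Lipschitz on bounded intervals, and they lie between $0$ and $\phi$. By the Arzel\`a--Ascoli theorem, we may assume that they converge locally uniformly to functions $P$ and $D$.

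\emph{Step 1: common minimizers.} Fix $t>0$. For large $i$, the first $\lceil k_i/i\rceil$ integers above $(q-1)k_i/t$ lie in $[k_i/i,ik_i]$. For one such integer $\lambda$, some optimal code $\mC$ must satisfy $\E[\mC^\perp]<\Eopt[n,n-k_i]_q+k_i/i$. Let $g_i^t$ be its profile. The corresponding values of $\theta$ tend to $t$, and $F^\perp(g_i^t)$ exceeds its minimum over all profiles by less than $(q-1)Nk_i/(ni)=o(1)$. By Lemma~\ref{lem:optimal} and Proposition~\ref{prop:limit}, the norms $\|g_i^t\|$ are bounded and
\begin{equation}\label{eq:common}
\Phi_t(g_i^t)\to P(t),\qquad \Psi_t(g_i^t)\to D(t).
\end{equation}

\emph{Step 2: one sequence minimizes every $\Phi_\tau$.} For $t'>t$, equation~\eqref{eq:integral} gives
\[
D_i(t')\le\Psi_{t'}(g_i^t)=\Psi_t(g_i^t)+\int_t^{t'}\Phi_\tau(g_i^t)\frac{d\tau}\tau.
\]
Letting $i\to\infty$ and using~\eqref{eq:common}, we get $D(t')\le D(t)+(t'-t)P(t)/t+O((t'-t)^2)$ as $t'$ decreases to $t$. So $D'(t)\le P(t)/t$ wherever $D$ is differentiable. Since $D$ is locally Lipschitz and $D(0)=0$, we have $D(t)\le\int_0^tP(\tau)\,d\tau/\tau$ for all $t$. Using~\eqref{eq:integral}, \eqref{eq:common}, and dominated convergence,
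\[
\int_0^t\big(\Phi_\tau(g_i^t)-P_i(\tau)\big)\frac{d\tau}\tau\longrightarrow D(t)-\int_0^tP(\tau)\frac{d\tau}\tau\le0.
\]
The functions $\Phi_\tau(g_i^t)-P_i(\tau)$ are non-negative and uniformly Lipschitz in $\tau\in[0,t]$. They therefore tend to zero uniformly on $[0,t]$. Letting $t$ grow slowly with $i$, we obtain $g_i\in\mG_{b_i}$ with
\begin{equation}\label{eq:universal}
\Phi_\tau(g_i)\to P(\tau)\qquad\text{for every }\tau>0.
\end{equation}

\emph{Step 3: small $\tau$.} The norms $\|g_i\|$ are bounded, by~\eqref{eq:coercive} and~\eqref{eq:universal} with $\tau=1$. Balanced elements of $\mG_{b_i}$ have squared norm $\eps(1-\eps)+o(1)$. Compare $g_i$ with them in~\eqref{eq:universal}, use part 2) of Remark~\ref{rem:basic}, and let $\tau\to0$. This yields $\limsup\|g_i\|^2\le\eps(1-\eps)$.

The deficit of $g_i$ thus has mean $\eps+o(1)$ and squared norm at most $\eps+o(1)$. Being integer-valued, it has squared norm at least its mean. By part 1) of Lemma~\ref{lem:rigidity}, it is within $o(1)$ of an invariant function $f_i$ with values in $\{0,1\}$. Therefore $\|f_i\|^2\to\eps$ and
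\begin{equation}\label{eq:boolean}
\sum_{y\ne0}\phi\big(-\tau\hat f_i(y)\big)\to P(\tau)\qquad\text{for every }\tau>0.
\end{equation}

\emph{Step 4: large $\tau$.} We claim that
\begin{equation}\label{eq:SS}
P(q^j)\le(qj+1)q^j\qquad\text{for all } j\ge1.
\end{equation}
We use a deficit built from subspaces, as in the construction of Solomon and Stiffler~\cite{SS}. Fix $j$, and let $k=k_i$ be large. By successive divisions, write $b_i=\sum_{l=1}^jd_lv_{k-l}+b'$ with $0\le d_l\le q$ and $0\le b'<v_{k-j}$. Choose subspaces $W_l$ of codimension $l$, and let $Y$ be the set of non-zero vectors of $b'$ points. The function $\sum_ld_l\one_{W_l}+\one_Y$ is the deficit of an element of $\mG_{b_i}$, apart from its value at $0$, which affects $\Phi_\tau$ by $o(1)$.

The Fourier coefficients of $\sum_ld_l\one_{W_l}$ are non-negative and add up to at most $qj$. Those of $\one_Y$ have absolute value at most $q^{-j}$, and their squares add up to at most $q^{-j}$. Since $\phi'\ge-1$, we have $\phi(z'+z)\le|z'|+\phi(z)\le|z'|+z^2$ for $z'\le0$ and $|z|\le1$. Summing this over $y\ne0$ with $\tau=q^j$ proves~\eqref{eq:SS}.

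\emph{Step 5: conclusion.} If $\min_y\hat f_i(y)\le-\rho<0$ for infinitely many $i$, then~\eqref{eq:boolean} gives $\phi(\rho q^j)\le P(q^j)$ for all $j$, contradicting~\eqref{eq:SS}. Hence
\begin{equation}\label{eq:positive}
\min_y\hat f_i(y)\ge-o(1).
\end{equation}
Fix $j$ so large that $\sigma=3(qj+1)q^{-j}<\eps$. Let $Z_i$ be the span of the vectors $y$ with $|\hat f_i(y)|>q^{-j}$; its dimension is at most $q^{2j}$. Since $\phi(z)\ge z^2/3$ on $[-1,1]$, equations~\eqref{eq:boolean} and~\eqref{eq:SS} give $\sum_{y\notin Z_i}\hat f_i(y)^2\le\sigma+o(1)$.

By~\eqref{eq:poisson} we have $\sum_{y\in Z_i}\hat f_i(y)\le1$. As $|Z_i|$ is bounded, \eqref{eq:positive} gives $\sum_{y\in Z_i}|\hat f_i(y)|\le1+o(1)$. Using~\eqref{eq:positive} once more, and then Cauchy--Schwarz,
\[
M_3(f_i)\ge\sum_{y\in Z_i}|\hat f_i(y)|^3-o(1)
\ge\frac{\big(\sum_{y\in Z_i}\hat f_i(y)^2\big)^2}{\sum_{y\in Z_i}|\hat f_i(y)|}-o(1)\ge(\eps-\sigma)^2-o(1).
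\]
Letting $j\to\infty$ gives $\liminf M_3(f_i)\ge\eps^2$. By Lemma~\ref{lem:rigidity}, $\eps$ is a power of $q$, a contradiction.
\end{proof}

Both questions in Problem~\ref{prob} therefore have a negative answer.

\begin{corollary}
Fix $q$ and let $k\to\infty$. All but $o(v)$ residue classes modulo $v$ contain a length $n$ such that no optimal $[n,k]_q$ code has an optimal dual. Moreover, for some constant $c=c(q)$ and all large $k$, a proportion at least $1/c$ of the lengths $n\le ckq^k$ have this property.
\end{corollary}
\begin{proof}
The proportion of the values of $b$ excluded in Theorem~\ref{thm:main} is $O(\eta\log(1/\eta))+o(1)$. The first claim follows because $\eta$ is arbitrary. For the second, fix $\eta$ so that at most half of the values are excluded. The theorem then provides at least $\delta kv/2$ lengths, all at most $kv/\delta$.
\end{proof}

\section{Performance of Codes of MacDonald Type}\label{sec:macdonald}
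We now show that the excluded values in Theorem~\ref{thm:main} are necessary. If $v$ divides $n$, which corresponds to the values $0$ and $1$, then the repeated simplex code and its dual are both optimal by Lemma~\ref{lem:ray}.

For the value $q^{-j}$ with $j\ge1$, take a subspace $W\le V$ of codimension $j$. Give multiplicity $\lambda-1$ to the points of $W$ and multiplicity $\lambda$ to all the others. We say that the resulting code is of \emph{MacDonald type}, since $\lambda=1$ gives the codes of~\cite{macdonald}. Here $b=v_{k-j}$, so that $b/v\to q^{-j}$.

\begin{theorem}\label{thm:macdonald}
Fix $q$, $j\ge1$, and $\delta>0$. Let $k$ be sufficiently large, let $\lambda\in[\delta k,k/\delta]$ be an integer, and let $n=\lambda v-v_{k-j}$. For an $[n,k]_q$ code $\mC$, the following are equivalent: $\mC$ is optimal; $\mC^\perp$ is optimal; $\mC$ is of MacDonald type.
\end{theorem}
\begin{proof}
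All codes of MacDonald type with these parameters are equivalent. It thus suffices to show that $\mC$ is of this type whenever $\mC$ or $\mC^\perp$ is optimal. Suppose that this fails along a sequence with $k\to\infty$, always on the same side, and let $(\omega,\Omega)$ be $(\phi,\Phi)$ or $(\psi,\Psi)$ accordingly. Let $g$ be the profile, $f$ its deficit, and $\eps=q^{-j}$. By Lemma~\ref{lem:optimal}, we may assume that $\theta\to t>0$ and $\|f\|^2\to S$. Since $f$ is integer-valued, $\hat f(y)\le\|f\|_1\le\|f\|^2$ for all $y$. In particular, $S\ge\eps$.

The function $\Gamma(z)=\omega(-tz)/z^2$ has negative derivative. Hence, for some constant $c>0$,
\[
\Omega_t(-f)=\sum_{y\ne0}\hat f(y)^2\,\Gamma(\hat f(y))
\ge\Gamma(S)(S-\eps^2)+c\sum_{y\ne0}\hat f(y)^2\big(\|f\|^2-\hat f(y)\big)-o(1).
\]
On the other hand, optimality and~\eqref{eq:limit} give
\[
\Omega_t(-f)\le\Omega_t(-\one_W)+o(1)=\Gamma(\eps)(\eps-\eps^2)+o(1)
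\]
for any $W$ of codimension $j$. The quantity $\Gamma(S)(S-\eps^2)=\frac{\omega(-tS)}{S}(1-\eps^2/S)$ is strictly increasing in $S\ge\eps$, by the convexity of $\omega$. So $S=\eps$, and the last sum in the first display tends to zero, which means that $M_3(f)\to\eps^2$. By Lemma~\ref{lem:rigidity}, we can choose $W$ so that $\|f-\one_W\|\to0$.

Let $g'$ be the profile of MacDonald type defined by this $W$, and let $e=g-g'$. Then $e\in\mL$ is non-zero and integer-valued, and $|\hat e(y)|\le\|e\|_1\le\|e\|^2\to0$. For $y\ne0$ we have $\widehat{g'}(y)=z-\eps\one_{W^\perp}(y)$, where $z=(1-b/v)/N$. Also, $\hat e(0)=0$ and $\sum_y\hat e(y)=e(0)=0$. Expand each term of $\Omega_\theta(g)$ around $\theta\widehat{g'}(y)$, using convexity for $y\in W^\perp$ and Taylor's formula for the other $y$. This gives
\[
\Omega_\theta(g)-\Omega_\theta(g')\ge
\theta\big(\omega'(\theta z-\theta\eps)-\omega'(\theta z)\big)\sum_{y\in W^\perp}\hat e(y)
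+\Big(\frac{t^2\omega''(0)}2-o(1)\Big)\sum_{y\notin W^\perp}\hat e(y)^2.
\]
The second sum is at least $\|e\|^2-q^j\|e\|^4$. Since $e$ has mean zero, \eqref{eq:poisson} shows that the first sum has absolute value at most $\|e\|_1/(2\eps)$. Therefore
\[
\Omega_\theta(g)-\Omega_\theta(g')\ge\frac t{2\eps}\Big(t\eps\,\omega''(0)-|\omega'(-t\eps)|-o(1)\Big)\|e\|^2.
\]
We have $|\omega'(-t\eps)|<t\eps\,\omega''(0)$, because $\omega''$ is positive and strictly increasing. By~\eqref{eq:difference}, the profile $g'$ is strictly better than $g$ for large $k$, a contradiction.
\end{proof}

\section{Explicit Lengths in the Binary Case}\label{sec:binary}
Theorem~\ref{thm:main} does not say at which lengths duality fails. For $q=2$ we can name such lengths, and describe how the two optima differ.

For $A\subseteq\F_2^k\setminus\{0\}$, let $L(A)$ be the number of lines $\{x,y,x+y\}$ contained in $A$. The set $A$ is a \emph{cap} if $L(A)=0$. An \emph{affine cap} is the complement of a hyperplane. A \emph{pentagonal cap} is the preimage, under a surjective linear map $\F_2^k\to\F_2^4$, of the set formed by the four unit vectors and their sum; it has $5N/16$ elements. We use two known results.

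\begin{theorem}[see~\cite{DT}]\label{thm:DT}
For $k\ge5$, every cap with more than $9N/32$ elements is contained in an affine cap or in a pentagonal cap.
\end{theorem}

\begin{theorem}[see~\cite{green}]\label{thm:green}
If $L(A)=o(N^2)$, then $A$ can be turned into a cap by removing $o(N)$ elements.
\end{theorem}

Pentagonal caps have few dependent quadruples, a fact that is used in the theory of factorial designs~\cite{CC}. We take sets that are one element too large to be pentagonal caps, so that this advantage has to be paid for with lines. By Lemma~\ref{lem:coefficients}, a code and its dual weigh the two effects differently.

\begin{theorem}\label{thm:binary}
Let $n=n(k)$ satisfy
\[
n\equiv5\cdot2^{k-4}+1\pmod{2^k-1},\qquad \frac{n}{k\,4^{k-8}}\to\rho,\qquad 105<\rho<140.
\]
For all sufficiently large $k$, no optimal $[n,k]_2$ code has an optimal dual. This applies, for instance, to
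\[n=k\,2^{k-9}(2^k-1)+5\cdot2^{k-4}+1.
\]
More precisely, if $\mC$ or $\mC^\perp$ is optimal, then the multiplicities of $\mC$ are $\lfloor\mu\rfloor+\one_A$ for a set $A$ of size $5N/16+1$. All but $o(N)$ elements of $A$ lie in a pentagonal cap when $\mC$ is optimal, and in an affine cap when $\mC^\perp$ is optimal.
\end{theorem}
\begin{proof}
Here $\theta N\to2^{16}/\rho$, so $\theta\to0$. Suppose that $\mC$ or $\mC^\perp$ is optimal, with profile $g$ and deficit $f$. By Lemma~\ref{lem:optimal}, $\|g\|$ is bounded.

We first show that $g$ is balanced. Let $U=\sum_xf(x)(f(x)-1)$. Round each value of $f$ to the nearest element of $\{0,1\}$; the squares of the changes add up to at most $U$. Then flip at most $U$ values at non-zero vectors to restore the sum $b$. This gives a balanced profile $g'$ with
\[
\|g-g'\|^2\le4U/N=4\big(\|g\|^2-\|g'\|^2\big).
\]
By optimality and~\eqref{eq:quadratic}, we have $0\ge(a_2/4-O(\theta))\,\theta^2\|g-g'\|^2$. So $g=g'$ for large $k$, and the multiplicities have the stated form.

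Now compare the balanced profiles by means of~\eqref{eq:normal}. They all have the same value of $M_2$, and also of $r_3$, since $R_{3,2}(g)=N^{-3}\sum_xg(x)^3$. As any two points lie on exactly one line, the sum
\[
M_3(g)=N^{-2}\sum_{x+y+z=0}g(x)g(y)g(z)
\]
equals $6L(A)/N^2$ plus a constant independent of $A$. By~\eqref{eq:terms} and Lemma~\ref{lem:coefficients}, the terms with $s\ge4$ add up to $\theta^4(a_4M_4(g)+o(1))$. The ratio $a_3/a_4$ tends to $4$ for $F$ and to $16/3$ for $F^\perp$. After subtracting a constant and multiplying by $2^{16}/(a_4\theta^4)$, the quantity to be minimized is
\begin{equation}\label{eq:score}
2^{16}\sum_{y\ne0}\widehat{\one_A}(y)^4+(\gamma\rho+o(1))\frac{L(A)}N+o(1),
\qquad
\gamma=\begin{cases}24&\text{for }\E[\mC],\\32&\text{for }\E[\mC^\perp].\end{cases}
\end{equation}

We evaluate~\eqref{eq:score} on two candidates. A random subset of an affine cap, of the required size, contains no line. One of its non-trivial Fourier coefficients is $-5/16+o(1)$. By Hoeffding's inequality and a union bound, all the others are $o(1)$ with high probability. Its value in~\eqref{eq:score} is thus $625+o(1)$.

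A pentagonal cap $\Pi$ has five non-trivial coefficients equal to $-3/16$ and ten equal to $1/16$, and the others vanish. The ten pairwise sums of its five defining vectors are exactly the other non-zero vectors of $\F_2^4$. So a non-zero $x\notin\Pi$ is the sum of exactly $N/16$ disjoint pairs from $\Pi$ if its image in $\F_2^4$ is non-zero, and of $5N/32$ such pairs otherwise. For $x$ of the first kind, $\Pi\cup\{x\}$ has value $415+\gamma\rho/16+o(1)$.

Let $A$ be a minimizer. Comparison with either candidate gives $L(A)=O(N)$. By Theorems~\ref{thm:green} and~\ref{thm:DT}, all but $o(N)$ elements of $A$ lie in an affine cap or in a pentagonal cap $\Pi$. In the first case, some non-trivial coefficient of $\one_A$ is $-5/16+o(1)$, so~\eqref{eq:score} is at least $625-o(1)$. In the second case, $A$ and $\Pi$ differ in $o(N)$ elements. Since $|A|>|\Pi|$, the set $A$ contains some $x\notin\Pi$, and $x$ lies on at least $N/16-o(N)$ lines of $A$. So~\eqref{eq:score} is at least $415+\gamma\rho/16-o(1)$.

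Finally, the assumption on $\rho$ says that $415+24\rho/16<625<415+32\rho/16$. For large $k$, a minimizer of $\E[\mC]$ is therefore in the second case and not in the first, while a minimizer of $\E[\mC^\perp]$ is in the first case.
\end{proof}

\begin{remark}
At these lengths, optimal codes also fail to have the largest minimum distance. The codeword indexed by $y\ne0$ has weight $\big(\lfloor\mu\rfloor N+|A|-N\widehat{\one_A}(y)\big)/2$. The minimum distance of an optimal code is thus smaller, by $(1+o(1))2^{k-5}$, than that of the first candidate in the proof.
\end{remark}

\section{Conclusions and Future Work}
The optimality of both simplex and Hamming codes does not come from a general duality principle. Over every finite field and in every sufficiently large dimension, there are many lengths at which no code is optimal together with its dual. At lengths of order $kq^k$, the only limiting values of $b/v$ that can avoid this are $0$ and the powers of $1/q$, and each of them does so for a suitable choice of $b$.

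Our arguments give no explicit bound on the dimension, and the smallest counterexample remains to be found. In all our examples the length is exponential in the dimension, and the generator matrix has repeated points. We do not know whether duality also fails when $n\le(q^k-1)/(q-1)$ and $k\le n/2$, and in particular at constant rate.

\end{document}
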